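\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsmath,amsthm}
\usepackage{amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Gaussian optimizers with quantum memory for the Wehrl entropy and the quantum-limited amplifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimum Wehrl entropy of $n$ bosonic modes when the Holevo information that each of two quantum memories holds on the heterodyne outcome is prescribed.
We also determine the minimum joint entropy of the output and of a quantum memory for the heterodyne measurement, the quantum-limited amplifier and the quantum-limited phase-contravariant channel, when the joint input entropy and the entropy of the memory are both prescribed.
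Gaussian states attain these minima for every $n$ and for all finite values of the constraints, with no restriction on the energy of the input or on the dimension of the memories.
The memoryless Gaussian optimizer theorems for these maps and the known bounds on their conditional output entropy are the two extreme cases, where the entropy of the memory is zero or tends to infinity.
Finally, using the recently proven minimum output entropy of pure loss, we extend our bound to $n$ copies of any Gaussian attenuator, amplifier, additive-noise or phase-contravariant channel.
For this extension we prove optimality only when the memory has zero entropy.
\end{abstract}
\maketitle

\section{Introduction}
Heterodyne detection and phase-insensitive amplification are basic operations of quantum optics, and both necessarily add noise.
Lower bounds on the entropy that they produce enter the converse theorems of optical communication \cite{holevo,guha}.
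In entanglement-assisted communication and in cryptography the modes are correlated with a quantum memory, and the bounds must take it into account \cite{berta}.

Without a memory the problem is now well understood.
The entropy of the heterodyne outcome is the Wehrl entropy \cite{wehrl}, and Lieb proved that coherent states minimize it \cite{lieb}.
At fixed von Neumann entropy it is minimized by thermal states.
This is due to De Palma for one mode \cite{dpwehrl} and to De Palma, Trevisan and Giovannetti for any number of modes \cite{source}.
The analogous statement for Gaussian channels is the constrained minimum output entropy (CMOE) conjecture \cite{guha}.
It was proven for one mode \cite{onemode}, then for multimode inputs diagonal in a product basis \cite{source}, and then for entanglement-breaking channels \cite{dpeb}.
Recently, the entropy photon-number inequality has settled it for all attenuators with finite-energy inputs \cite{epni}.
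Beigi and Mehrabi have independently treated the additive-noise channel and part of the attenuators \cite{bm}, and Gao and Adesso have extended the method of Ref.~\onlinecite{epni} to a relative entropy inequality for any Gaussian unitary followed by a partial trace \cite{ga}.

With a memory, the known sharp bounds involve only conditional entropies.
Let $A$ consist of $n$ modes, let $M$ be a memory, let $Z$ be the outcome of a heterodyne measurement on $A$, and let $B$ be the output of the quantum-limited amplifier of gain $\kappa$ applied to $A$.
The uncertainty relation of Ref.~\onlinecite{dpmemory} and the conditional Entropy Power Inequality \cite{cepi} give
\begin{equation}\label{eq:known}
e^{S(Z|M)/n}\ge e^{S(A|M)/n}+1\;,\qquad e^{S(B|M)/n}\ge\kappa\,e^{S(A|M)/n}+\kappa-1\;.
\end{equation}
These bounds become tight only when the entropy of the memory diverges, and for a trivial memory they do not reproduce the optimality of thermal states.

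In this paper we find the optimal bounds for every value of the entropy of the memory.
Let
\begin{equation}\label{eq:g}
g(E):=(E+1)\ln(E+1)-E\ln E=\int_0^1\ln\left(1+\frac{E}{u}\right)\dd u\;,\qquad N(X):=g^{-1}\left(\frac{S(X)}{n}\right)\;,
\end{equation}
where $n$ is always the number of modes of $A$, whatever the system $X$.
We prove that for any two memories $R$ and $M$ the Wehrl entropy satisfies
\begin{equation}\label{eq:introW}
e^{W(A)/n-1}\ge1+g^{-1}\left(\frac{I(Z:R)}{n}\right)+g^{-1}\left(\frac{I(Z:M)}{n}\right)\;,
\end{equation}
and that the quantum-limited amplifier satisfies
\begin{equation}\label{eq:introA}
N(BM)\ge\kappa\,N(AM)+(\kappa-1)\left(N(M)+1\right)\;.
\end{equation}
Both inequalities hold for all states, and Gaussian states saturate them for all finite values of the two quantities on the right-hand side.
If $R$ purifies $A$ and $M$ is trivial, \eqref{eq:introW} is the multimode Wehrl theorem of Ref.~\onlinecite{source}.
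If $M$ is trivial, \eqref{eq:introA} is the multimode CMOE bound for the quantum-limited amplifier, and if $AM$ is pure it is the CMOE bound for its phase-contravariant complement.
The novelty lies in the terms containing the memory $M$ alone.
Conditioning a memoryless bound on a classical variable, as we do for pure loss in Lemma \ref{lem:loss}, does not produce them.

In \autoref{sec:estimation} we express entropies through a one-parameter family of quadratic estimation errors (Theorems \ref{thm:integral} and \ref{thm:error}).
The relation between entropy and mean-square error, its use for Entropy Power Inequalities and the single-crossing argument come from classical information theory \cite{gsv,vg,gwsv}.
The de Bruijn identity with a quantum memory appears in Refs.~\onlinecite{cepi,dph}.
The decomposition of the logarithmic Fisher information into weighted left and right scalar products is standard \cite{lr}, and has been applied to bosonic entropy inequalities in Refs.~\onlinecite{bmconv,epni}.
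Our main new ingredient is a monotonicity property of the errors in the weight.

In \autoref{sec:gqs} we fix the notation for Gaussian systems and introduce the optimizers.

In \autoref{sec:wehrl} we prove \eqref{eq:introW} (Theorem \ref{thm:wehrl}) and its version with one memory (Corollary \ref{cor:wehrl}).
For trivial memories the argument reduces in essence to Carlen's proof of Lieb's theorem through the Fisher information \cite{carlen}.

In \autoref{sec:channels} we prove \eqref{eq:introA} and its phase-contravariant counterpart (Theorem \ref{thm:amp}).
Up to this point no previous Gaussian optimizer theorem is used.
We then invoke the pure-loss case of Ref.~\onlinecite{epni} to cover all the Gaussian channels considered in Ref.~\onlinecite{source} (Theorem \ref{thm:all}).

We draw our conclusions in \autoref{sec:concl}, and collect two elementary lemmas in Appendix \ref{app:lem}.

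\section{Estimation with a quantum memory}\label{sec:estimation}
All Hilbert spaces are separable.
The von Neumann entropy takes values in $[0,\infty]$, and we set $g^{-1}(\infty)=\infty$ and $0\cdot\infty=0$.
We freely use the data-processing inequality and the lower semicontinuity of the entropy and of the relative entropy \cite{holevo}.

Let $Z$ be a random variable in $\mathbb{C}^n$ with a bounded density $p$ with respect to $\dd z:=\dd^{2n}z/\pi^n$, and let $M$ be a quantum system whose state is $\hat\rho_z$ when $Z=z$.
With $\hat\rho_M=\EE\,\hat\rho_Z$, we write
\begin{equation}
H(Z)=-\int p\ln p\;\dd z\;,\qquad S(M|Z)=\EE\,S(\hat\rho_Z)\;,\qquad I(Z:M)=\EE\,D(\hat\rho_Z\|\hat\rho_M)\;,
\end{equation}
so that $S(M)=I(Z:M)+S(M|Z)$.
We also write $S(ZM)=H(Z)+S(M|Z)$ and, if $I(Z:M)<\infty$, $S(Z|M)=H(Z)-I(Z:M)$.
In this section we assume $\EE|Z|^2<\infty$, so that $H(Z)$ is finite, and we put
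\begin{equation}\label{eq:J}
J:=e^{1-H(Z)/n}\;.
\end{equation}
Let $G$ be independent of $ZM$, with density $e^{-|z|^2}$.
For $t>0$ let $Y_t=Z+G/\sqrt t$, and let $Y_0$ be constant.

\begin{defn}[estimation errors]
For $0<u<1$ and an $n$-tuple $\hat X$ of random bounded operators on $M$, let
\begin{equation}
\|\hat X\|_u^2:=\frac1n\sum_{i=1}^n\EE\,\tr\left[\hat\rho_Z\left((1-u)\,\hat X_i\hat X_i^\dag+u\,\hat X_i^\dag\hat X_i\right)\right]\;.
\end{equation}
Identifying scalars with multiples of the identity, we define
\begin{equation}
m_u(t):=\inf_{\hat X}\left\|Z-\hat X(Y_t)\right\|_u^2\;,\qquad V(t):=\frac1n\,\EE\left|Z-\EE[Z|Y_t]\right|^2\;,\qquad m_u:=m_u(0)\;,
\end{equation}
where the infimum is over the measurable operator-valued functions of $Y_t$.
\end{defn}

The Hilbert seminorms $\|\cdot\|_u$ are all equivalent, and the scalar product of any $\hat X$ with a scalar-valued vector does not depend on $u$.
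We have $m_u(t)\le V(t)$, with equality for a trivial memory.
Let $p_k$ be the eigenvalues of $\hat\rho_M$, and let $\hat T_i=\EE[Z_i\,\hat\rho_Z]$.
Completing the square in the eigenbasis of $\hat\rho_M$ gives
\begin{equation}\label{eq:explicit}
n\,m_u=\EE|Z|^2-\sum_{i,k,l}\frac{|(\hat T_i)_{kl}|^2}{(1-u)\,p_k+u\,p_l}\;,
\end{equation}
where the terms with $p_k=p_l=0$ are omitted.
If $M$ has finite dimension, $m_u(t)$ is the average over $Y_t$ of the error \eqref{eq:explicit} of the conditioned ensemble.

\begin{thm}[entropy and estimation errors]\label{thm:integral}
Let $M$ have finite dimension.
Then $V(t)$ and $m_u(t)$ are strictly positive, and the functions
\begin{equation}
j(t):=\frac1{V(t)}-t\;,\qquad j_u(t):=\frac1{m_u(t)}-t
\end{equation}
have the following properties.
\begin{enumerate}
\item[(a)] They are positive and nondecreasing in $t$.
\item[(b)] For each $t$, the function $u\mapsto u\,(j_u(t)-j(t))$ is nonnegative and nondecreasing.
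\item[(c)] They satisfy
\begin{align}
0&=\int_0^\infty\left(\frac1{t+J}-\frac1{t+j(t)}\right)\dd t\;,\label{eq:intH}\\
\frac{I(Z:M)}{n}&=\int_0^1\int_0^\infty\left(\frac1{t+J}-\frac1{t+j_u(t)}\right)\dd t\,\dd u\;.\label{eq:intI}
\end{align}
\end{enumerate}
\begin{proof}
We restrict $M$ to the support of $\hat\rho_M$ and start from the integral formulas.
For $\tau=1/t$, the operator-valued density of $Y_tM$ is
\begin{equation}
\hat r_\tau(y)=\tau^{-n}\,\EE\left[e^{-|y-Z|^2/\tau}\hat\rho_Z\right]\;,
\end{equation}
and it solves $\partial_\tau\hat r_\tau=\sum_i\partial_i\bar\partial_i\hat r_\tau$.
Since $|y-Z|^2\le2|y|^2+2|Z|^2$ and $\EE[e^{-2|Z|^2/\tau}\hat\rho_Z]>0$, we have $\|\ln\hat r_\tau(y)\|\le C(1+|y|^2)$.
Moreover, $\hat r_\tau$ and its derivatives are integrable against $1+|y|^2$.
Both bounds are locally uniform in $\tau$.
We can then differentiate $S(Y_tM)=-\int\tr[\hat r_\tau\ln\hat r_\tau]\,\dd y$ and integrate by parts.
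The divided differences of the logarithm at the eigenvalues $r_k$ of $\hat r_\tau(y)$ are $\int_0^1((1-u)r_k+ur_l)^{-1}\dd u$, hence
\begin{equation}
\frac{\dd}{\dd\tau}S(Y_tM)=\int_0^1F_u\,\dd u\;,\qquad F_u:=\int\sum_{i,k,l}\frac{|(\bar\partial_i\hat r_\tau)_{kl}|^2}{(1-u)\,r_k+u\,r_l}\,\dd y\;.
\end{equation}
We have $\tau\,\bar\partial_i\hat r_\tau(y)=\tau^{-n}\EE[(Z_i-y_i)\,e^{-|y-Z|^2/\tau}\hat\rho_Z]$.
Therefore, \eqref{eq:explicit} applied to $Z-y$ conditioned on $Y_t=y$ gives $n\,m_u(t)=n\tau-\tau^2F_u$, and
\begin{equation}\label{eq:debruijn}
\frac{\dd}{\dd t}S(Y_tM)=n\int_0^1m_u(t)\,\dd u-\frac nt\;,\qquad\frac{\dd}{\dd t}H(Y_t)=n\,V(t)-\frac nt\;.
\end{equation}
The second identity is the first one for a trivial memory.

For $t\to0$ we have
\begin{equation}
0\le I(Y_t:M)\le I(Y_t:Z)=H(Y_t)-n+n\ln t\le n\ln(1+t\,V(0))\to0\;.
\end{equation}
For $t\to\infty$, $\hat r_\tau(y)\to p(y)\hat\rho_y$ almost everywhere, with uniformly bounded norms and second moments.
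For $0\le r\le\sup p$ and $|y|\ge1$ we have $|r\ln r|\le C(r|y|+e^{-|y|/2})$, so the tails of the entropy integrals are uniformly small.
Hence $H(Y_t)\to H(Z)$ and $I(Y_t:M)\to I(Z:M)$.
Integrating \eqref{eq:debruijn} we get
\begin{equation}\label{eq:limits}
\lim_{T\to\infty}\left(\int_0^TV(t)\,\dd t-\ln T\right)=-\ln J\;,\qquad\frac{I(Z:M)}n=\int_0^1\int_0^\infty\left(V(t)-m_u(t)\right)\dd t\,\dd u\;.
\end{equation}

Next, let $s>0$ and $Y'=Z+G'/\sqrt s$, with $G'$ an independent copy of $G$.
The law of $Z$ given $(Y_t,Y')$ depends only on $(tY_t+sY')/(t+s)$, whose joint law with $Z$ is that of $Y_{t+s}$.
We can then bound $m_u(t+s)$ with the estimators $(1-\theta)\hat X(Y_t)+\theta Y'$, and get for any $0\le\theta\le1$
\begin{equation}\label{eq:kalman}
m_u(t+s)\le(1-\theta)^2\,m_u(t)+\theta^2/s\;.
\end{equation}
Since $Z$ has a density, $V(t)>0$.
If $m_u(t_0)=0$ for some $u$ and $t_0$, then $m_u(t)=0$ for all $u$ and all $t\ge t_0$.
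In this case \eqref{eq:limits} would give $I(Z:M)=\infty$, which is impossible in finite dimension.
Optimizing \eqref{eq:kalman} over $\theta$ now gives $1/m_u(t+s)\ge1/m_u(t)+s$, and the same holds for $V$.
This proves (a).
Claim (c) follows from \eqref{eq:limits}.
The integral in \eqref{eq:intH} converges absolutely, because by (a) its integrand changes sign at most once.

To prove (b), fix $t$ and let $Z'=Z-\EE[Z|Y_t]$.
The estimators $\hat X(Y_t)$ of finite norm form a linear space containing $\EE[Z|Y_t]$, so $m_u(t)$ is the squared distance of $Z'$ from this space.
Decompose each estimator as $\hat X=c_XZ'+\hat X^\perp$, with $\hat X^\perp$ orthogonal to $Z'$.
Since $Z'$ is scalar-valued, the decomposition does not depend on $u$.
Minimizing $\|Z'-c\hat X\|_u^2=|1-c\,c_X|^2\,V(t)+|c|^2\|\hat X^\perp\|_u^2$ over $c\in\mathbb{C}$ gives
\begin{equation}
u\left(j_u(t)-j(t)\right)=\sup_{\hat X}\frac{|c_X|^2}{\|\hat X^\perp\|_u^2/u}\;,
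\end{equation}
with $0/0=0$.
Each denominator has the form $\frac{1-u}{u}\alpha+\beta$ with $\alpha,\beta\ge0$, and the claim follows.
\end{proof}
\end{thm}

The next theorem bounds a weighted mean of the errors in terms of the information stored in the memory.
\begin{thm}[minimum estimation error]\label{thm:error}
For a memory of any dimension with $I(Z:M)<\infty$,
\begin{equation}\label{eq:error}
\int_0^1m_u\,\frac{\dd u}{u}\ge e^{H(Z)/n-1}\;g'\left(g^{-1}\left(\frac{I(Z:M)}{n}\right)\right)\;,
\end{equation}
where $g'(0)=\infty$.
\begin{proof}
Consider the nondecreasing function
\begin{equation}
x(u):=\sup_{0<w\le u}w\left(\frac1{J\,m_w}-1\right)_+\;.
\end{equation}
We will prove that
\begin{equation}\label{eq:Ix}
\frac{I(Z:M)}n\ge\int_0^1\ln\left(1+\frac{x(u)}u\right)\dd u\;.
\end{equation}

Let first $M$ have finite dimension, and fix $0<w\le u<1$.
From Theorem \ref{thm:integral} (a) and (b),
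\begin{equation}
j_u(t)\ge\psi(j(t))\;,\qquad\psi(j):=j+\frac wu\left(\frac1{m_w}-j\right)_+\;.
\end{equation}
The function $\psi$ is convex with slopes in $[0,1]$, and $\psi(j)-j$ is nonnegative and nonincreasing.
Let $\delta(t)$ be the integrand of \eqref{eq:intH}.
We have
\begin{gather}
\frac1{t+\psi(J)}-\frac1{t+\psi(j(t))}=\phi(t)\,\delta(t)\;,\\
\phi(t):=\frac{\psi(j(t))-\psi(J)}{j(t)-J}\cdot\frac{t+J}{t+\psi(J)}\cdot\frac{t+j(t)}{t+\psi(j(t))}\;,
\end{gather}
where the first factor is the right derivative of $\psi$ if $j(t)=J$.
Since $j$ is nondecreasing, each of the three factors is nondecreasing in $t$, and lies in $[0,1]$.
The function $\delta$ has zero integral and the sign of $j(t)-J$.
Unless it vanishes almost everywhere, there is then $t_0>0$ such that $\delta\le0$ before $t_0$ and $\delta\ge0$ after $t_0$, and
$\int\phi\,\delta=\int(\phi-\phi(t_0))\,\delta\ge0$.
Therefore,
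\begin{equation}
\int_0^\infty\left(\frac1{t+J}-\frac1{t+j_u(t)}\right)\dd t\ge\ln\frac{\psi(J)}J=\ln\left(1+\frac wu\left(\frac1{J\,m_w}-1\right)_+\right)\;.
\end{equation}
Taking the supremum over $w$ and using \eqref{eq:intI} we get \eqref{eq:Ix}.

For a generic $M$, let $\hat P_D$ project onto the first $D$ vectors of an eigenbasis of $\hat\rho_M$, and apply to $M$ the channel
\begin{equation}\label{eq:cutoff}
\hat\sigma\mapsto\hat P_D\,\hat\sigma\,\hat P_D\oplus\tr\left[(\hat{\mathbb{I}}-\hat P_D)\,\hat\sigma\right]\;.
\end{equation}
This does not increase $I(Z:M)$.
From \eqref{eq:explicit}, the new errors satisfy $\limsup_Dm_w^{(D)}\le m_w$, hence $\liminf_Dx^{(D)}(u)\ge x(u)$.
Then \eqref{eq:Ix} follows from Fatou's lemma.
In particular, $x(u)$ is finite for all $u<1$.

Write the right-hand side of \eqref{eq:Ix} as $g(\xi)$, so that $\xi\le g^{-1}(I(Z:M)/n)$.
The choice $w=u$ in the definition of $x$, and Lemma \ref{lem:spread} of Appendix \ref{app:lem} with $\chi(s)=e^{-s}$, give
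\begin{equation}
J\int_0^1m_u\,\frac{\dd u}u\ge\int_0^1\frac{\dd u}{u+x(u)}\ge\int_0^1\frac{\dd u}{u+\xi}=g'(\xi)\;.
\end{equation}
The claim follows since $g'$ is decreasing.
\end{proof}
\end{thm}

\section{Gaussian quantum systems}\label{sec:gqs}
The system $A$ has ladder operators $\hat a_1,\ldots,\hat a_n$, with $[\hat a_i,\hat a_k^\dag]=\delta_{ik}$, and Hamiltonian $\hat H=\sum_i\hat a_i^\dag\hat a_i$.
A state has finite energy if the mean of $\hat H$ is finite.
We denote by $\hat\omega_E$ the one-mode thermal state with mean photon number $E$, whose entropy is $g(E)$.
The coherent states satisfy
\begin{equation}
\hat a_i|z\rangle=z_i|z\rangle\;,\qquad\langle z|w\rangle=e^{\bar z\cdot w-\frac{|z|^2+|w|^2}2}\;,\qquad\int|z\rangle\langle z|\,\dd z=\hat{\mathbb{I}}\;.
\end{equation}
To remove energy constraints we will use the filter
\begin{equation}\label{eq:filter}
\hat F_\theta=\theta^{\hat H/2}\;,\qquad\hat F_\theta|z\rangle=e^{-(1-\theta)|z|^2/2}\,|\sqrt\theta\,z\rangle\;,\qquad0<\theta<1\;.
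\end{equation}
For any state $\hat\rho$, the operator $\hat F_\theta\,\hat\rho\,\hat F_\theta$ has finite energy and tends to $\hat\rho$ in trace norm for $\theta\to1$.

All our sharp inequalities have the same optimizers.
For $E_R,E_M\ge0$, let $E_A=E_R+E_M$, and let $A$, $R$ and $M$ be single modes with ladder operators $\hat a$, $\hat a_R$ and $\hat a_M$.
Splitting one half of a two-mode squeezed vacuum on a beamsplitter gives the Gaussian state
\begin{equation}\label{eq:opt}
|\psi_{E_R,E_M}\rangle=\frac1{\sqrt{E_A+1}}\exp\left(\frac{\hat a^\dag\left(\sqrt{E_R}\,\hat a_R^\dag+\sqrt{E_M}\,\hat a_M^\dag\right)}{\sqrt{E_A+1}}\right)|0\rangle\;.
\end{equation}
Its marginals are $\hat\omega_{E_A}$, $\hat\omega_{E_R}$ and $\hat\omega_{E_M}$.
In $n$ copies of this state $N(AM)=N(R)=E_R$ and $N(M)=E_M$, so these two quantities can be chosen independently.

\section{Gaussian optimizers for the Wehrl entropy with quantum memory}\label{sec:wehrl}
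\begin{defn}[Wehrl entropy]
The heterodyne measurement of $A$ sends a state $\hat\rho_{AM}$ to the classical-quantum state of $ZM$ given by $p(z)\,\hat\rho_z=\langle z|\hat\rho_{AM}|z\rangle$.
The Wehrl entropy is $W(A):=H(Z)$.
Since $p\le1$, it is well defined in $[0,\infty]$.
\end{defn}

The following is Theorem 9 of Ref.~\onlinecite{source}.
\begin{thm}[Wehrl entropy without memory \cite{source}]\label{thm:oldwehrl}
Every $n$-mode state satisfies $e^{W(A)/n-1}\ge1+N(A)$, and thermal states give equality.
\end{thm}

Our extension rests on an uncertainty relation between the estimation errors of two memories.
We indicate the memory with a superscript.
\begin{lem}[uncertainty relation for the errors]\label{lem:unc}
Let $\hat\rho_{ARM}$ have finite energy, and let $R$ and $M$ have finite dimension.
Then, for any $t\ge0$ and $0<u<1$, the heterodyne outcome satisfies
\begin{equation}\label{eq:unc}
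u\,j_u^R(t)+(1-u)\,j_{1-u}^M(t)\le1\;.
\end{equation}
\begin{proof}
Mix $A$ with the vacuum on a beamsplitter of transmissivity $\lambda=1/(1+t)$, and heterodyne both outputs.
The beamsplitter acts on coherent states by rotating their amplitudes.
Hence, jointly with $RM$, the outcomes are distributed as
\begin{equation}
Z_1=\sqrt{1-\lambda}\,Z+\sqrt\lambda\,G\;,\qquad Z_2=\sqrt\lambda\,Z-\sqrt{1-\lambda}\,G\;.
\end{equation}
The variable $Z_1$ is a multiple of $Y_t$ for $t>0$, and is independent of $ZRM$ for $t=0$.
Since $Z=\sqrt{1-\lambda}\,Z_1+\sqrt\lambda\,Z_2$, the numbers $(1+t)\,m_u^R(t)$ and $(1+t)\,m_{1-u}^M(t)$ are the infima of
\begin{equation}
\mu=\|Z_2-\hat X(Z_1)\|_u^2\;,\qquad\mu'=\|Z_2-\hat X'(Z_1)\|_{1-u}^2
\end{equation}
over the estimators of finite norm acting on $R$ and on $M$, respectively.

Let $\hat b_i$ be the ladder operators of the second output, and let $\hat D_i=\hat b_i-\hat X_i$ and $\hat D_i'=\hat b_i-\hat X_i'$.
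The two estimators act on different systems, so $[\hat D_i,\hat D_i'^\dag]=\hat{\mathbb{I}}$.
Let $\langle\cdot\rangle$ denote the expectation in the state conditioned on $Z_1$, averaged over $Z_1$ and over $i$, and put
\begin{equation}
\alpha=\langle\hat D_i\hat D_i^\dag\rangle\;,\quad\beta=\langle\hat D_i^\dag\hat D_i\rangle\;,\quad\alpha'=\langle\hat D_i'\hat D_i'^\dag\rangle\;,\quad\beta'=\langle\hat D_i'^\dag\hat D_i'\rangle\;.
\end{equation}
The Cauchy--Schwarz inequality gives $1=\langle[\hat D_i,\hat D_i'^\dag]\rangle\le\sqrt{\alpha\alpha'}+\sqrt{\beta\beta'}$.
Under the heterodyne measurement, $Z_{2,i}$ and $|Z_{2,i}|^2$ correspond to $\hat b_i$ and $\hat b_i\hat b_i^\dag$, hence
\begin{equation}
\mu-u=(1-u)\,\alpha+u\,\beta\;,\qquad\mu'-(1-u)=u\,\alpha'+(1-u)\,\beta'\;.
\end{equation}
A second application of the Cauchy--Schwarz inequality gives
\begin{equation}
(\mu-u)\left(\mu'-1+u\right)\ge u(1-u)\left(\sqrt{\alpha\alpha'}+\sqrt{\beta\beta'}\right)^2\ge u(1-u)\;,
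\end{equation}
that is, $u/\mu+(1-u)/\mu'\le1$.
Therefore $u/m_u^R(t)+(1-u)/m_{1-u}^M(t)\le1+t$, which is \eqref{eq:unc}.
\end{proof}
\end{lem}

\begin{thm}[Wehrl entropy with two memories]\label{thm:wehrl}
For any $n$, any quantum systems $R$ and $M$ and any state $\hat\rho_{ARM}$,
\begin{equation}\label{eq:wehrl}
e^{W(A)/n-1}\ge1+g^{-1}\left(\frac{I(Z:R)}n\right)+g^{-1}\left(\frac{I(Z:M)}n\right)\;.
\end{equation}
For any finite values of $I(Z:R)$ and $I(Z:M)$, equality is attained by $n$ copies of a state \eqref{eq:opt}.
\begin{proof}
Assume first the hypotheses of Lemma \ref{lem:unc}.
From Theorem \ref{thm:integral} (a), (b) and \eqref{eq:unc}, the functions $j$, $j_u^R$ and $j_u^M$ have finite limits for $t\to\infty$, and \eqref{eq:intH} implies $j(\infty)\ge J$.
From Theorem \ref{thm:integral} (b), the function
\begin{equation}
x_R(u):=u\left(\frac{j_u^R(\infty)}J-1\right)=\frac{u\left(j_u^R(\infty)-j(\infty)\right)}J+\frac{u\left(j(\infty)-J\right)}J
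\end{equation}
is then nonnegative and nondecreasing.
Define $x_M$ in the same way.
With $E:=1/J-1$, \eqref{eq:unc} becomes
\begin{equation}\label{eq:xx}
x_R(u)+x_M(1-u)\le E\;.
\end{equation}
Replacing $j_u^R(t)$ by its limit in \eqref{eq:intI} gives
\begin{equation}\label{eq:IR}
\frac{I(Z:R)}n\le\int_0^1\ln\left(1+\frac{x_R(u)}u\right)\dd u=:g(\xi)\;,
\end{equation}
where $0\le\xi\le E$.
The same bound for $M$, together with \eqref{eq:xx}, gives
\begin{equation}\label{eq:IM}
\frac{I(Z:M)}n\le\int_0^1\ln\frac{E+1-u-x_R(u)}{1-u}\,\dd u\le\int_0^1\ln\frac{E+1-u-\xi}{1-u}\,\dd u=g(E-\xi)\;.
\end{equation}
The second inequality is Lemma \ref{lem:spread} with $\chi(s)=-\ln(E+1-e^s)$.
From \eqref{eq:IR} and \eqref{eq:IM}, the right-hand side of \eqref{eq:wehrl} is at most $1+E=e^{W(A)/n-1}$.

For memories of any dimension, apply the channel \eqref{eq:cutoff} to each of them.
This leaves $W(A)$ unchanged, and the claim follows for $D\to\infty$ from the lower semicontinuity of the relative entropy and Fatou's lemma.

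For a generic state, apply the claim to the state proportional to $\hat F_\theta\,\hat\rho_{ARM}\,\hat F_\theta$.
From \eqref{eq:filter}, its heterodyne outcome multiplied by $\sqrt\theta$ has density proportional to $e^{-\epsilon|z|^2}p(z)$, with $\epsilon=1/\theta-1$, and the conditional states of $RM$ are unchanged.
For $\theta\to1$ its Wehrl entropy tends to $W(A)$, since
\begin{equation}
-\int e^{-\epsilon|z|^2}p\ln p\;\dd z\to W(A)\;,\qquad\int\epsilon|z|^2e^{-\epsilon|z|^2}p\;\dd z\to0
\end{equation}
by monotone and dominated convergence.
The claim follows again from lower semicontinuity and Fatou's lemma.

In the state \eqref{eq:opt}, $Z$ is a centered circular Gaussian variable with $\EE|Z|^2=E_A+1$, so $W(A)=1+\ln(E_A+1)$.
Given $Z=z$, the systems $R$ and $M$ are in the coherent states with amplitudes
\begin{equation}\label{eq:amplitudes}
\sqrt{\frac{E_R}{E_A+1}}\;\bar z\;,\qquad\sqrt{\frac{E_M}{E_A+1}}\;\bar z\;.
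\end{equation}
Hence $I(Z:R)=g(E_R)$ and $I(Z:M)=g(E_M)$, and $n$ copies saturate \eqref{eq:wehrl}.
\end{proof}
\end{thm}

If $R$ purifies $A$, its conditional states are pure and $I(Z:R)=S(A)$, so Theorem \ref{thm:wehrl} contains Theorem \ref{thm:oldwehrl}.
More generally, it determines the minimum joint entropy of the outcome and of one memory.

\begin{cor}[Wehrl entropy with one memory]\label{cor:wehrl}
For any state $\hat\rho_{AM}$,
\begin{equation}\label{eq:wehrlone}
e^{S(ZM)/n-1}\ge N(AM)+N(M)+1\;.
\end{equation}
For any finite values of $S(AM)$ and $S(M)$, equality is attained by $n$ copies of the marginal on $AM$ of a state \eqref{eq:opt}.
\begin{proof}
We can assume $S(ZM)<\infty$.
Let $R$ purify $AM$.
Given $Z$, the state of $RM$ is pure, so $S(R|Z)=S(M|Z)=:nd$, and
\begin{equation}
S(AM)=S(R)=I(Z:R)+nd\;,\qquad S(M)=I(Z:M)+nd\;.
\end{equation}
The claim follows by multiplying \eqref{eq:wehrl} by $e^d$ and applying \eqref{eq:shift1} of Appendix \ref{app:lem} to each memory.
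The states \eqref{eq:opt} have $d=0$, and give equality.
\end{proof}
\end{cor}

Ref.~\onlinecite{dpmemory} also proves that the infimum of $S(Z|R)+S(Z|M)$ is $n\ln4$.
We can now find the minimum for memories of bounded entropy.
\begin{cor}[uncertainty relation with bounded memories]
If $S(R)\le n\,g(E)$ and $S(M)\le n\,g(E)$ for some $0\le E<\infty$, then
\begin{equation}
S(Z|R)+S(Z|M)\ge2n\left(1+\ln(2E+1)-g(E)\right)\;,
\end{equation}
with equality for $n$ copies of $|\psi_{E,E}\rangle$.
\begin{proof}
Write $I(Z:R)=n\,g(x)$ and $I(Z:M)=n\,g(y)$, with $x,y\le E$.
From \eqref{eq:wehrl} and the concavity of the logarithm, $2W(A)/n\ge2+\ln(2x+1)+\ln(2y+1)$.
The claim follows since $\ln(2x+1)-g(x)$ is decreasing by Lemma \ref{lem:shift}.
\end{proof}
\end{cor}
The bound decreases from twice Lieb's value $n$ at $E=0$ to $n\ln4$ for $E\to\infty$.

\section{Gaussian optimizers for Gaussian channels with quantum memory}\label{sec:channels}
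A one-mode channel is determined by its action on coherent states.
The phase-covariant Gaussian channel $\Phi_{\eta,\nu}$, with $\nu\ge0$ and $0\le\eta\le\nu+1$, sends $|z\rangle$ to $\hat\omega_\nu$ displaced by $\sqrt\eta\,z$.
The phase-contravariant Gaussian channel $\tilde\Phi_{\eta,\nu}$, with $0\le\eta\le\nu$, sends $|z\rangle$ to $\hat\omega_\nu$ displaced by $\sqrt\eta\,\bar z$.
Both send $\hat\omega_E$ to $\hat\omega_{\eta E+\nu}$.
The attenuator, the additive-noise channel, the amplifier and the phase-contravariant channel of Ref.~\onlinecite{source} are
\begin{align}
\mathcal{E}_{\lambda,E}&=\Phi_{\lambda,\,(1-\lambda)E}\;,&\mathcal{N}_E&=\Phi_{1,\,E}\;,\nonumber\\
\mathcal{A}_{\kappa,E}&=\Phi_{\kappa,\,(\kappa-1)(E+1)}\;,&\tilde{\mathcal{A}}_{\kappa,E}&=\tilde\Phi_{\kappa-1,\,\kappa-1+\kappa E}\;.
\end{align}
We omit the index $E$ in the quantum-limited case $E=0$.

We need three standard facts \cite{holevo,ghg}.
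First, $\mathcal{A}_\kappa$ and $\tilde{\mathcal{A}}_\kappa$ are complementary, being the two outputs of a two-mode squeezer with vacuum environment.
Second, $\tilde{\mathcal{A}}_\kappa$ is the heterodyne measurement followed by the preparation of $|\sqrt{\kappa-1}\,\bar Z\rangle$.
Third,
\begin{equation}\label{eq:decomp}
\Phi_{\eta,\nu}=\mathcal{A}_{\nu+1}\circ\mathcal{E}_{\eta/(\nu+1)}\;,\qquad\tilde\Phi_{\eta,\nu}=\tilde{\mathcal{A}}_{\nu+1}\circ\mathcal{E}_{\eta/\nu}\;,
\end{equation}
where $\eta/\nu:=1$ if $\eta=\nu=0$.

Corollary \ref{cor:wehrl} controls the measurement step of $\tilde{\mathcal{A}}_\kappa$.
The next theorem controls the preparation step.

\begin{thm}[coherent-state preparation with memory]\label{thm:prep}
Let $ZM$ be a classical-quantum system, where $Z\in\mathbb{C}^n$ has a bounded density.
Let $s\ge0$, and let $n$ modes $B$ be prepared in the state $|\sqrt s\,\bar Z\rangle$.
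Then,
\begin{equation}\label{eq:prep}
N(BM)\ge N(M)+s\,e^{S(ZM)/n-1}\;.
\end{equation}
\begin{proof}
We have $S(BM|Z)=S(M|Z)$, so the data-processing inequality gives $S(M)\le S(BM)$.
We can then assume that both entropies are finite.

Let first $Z$ be bounded.
The state
\begin{equation}
\hat\sigma_s=\EE\left[|\sqrt s\,\bar Z\rangle\langle\sqrt s\,\bar Z|\otimes\hat\rho_Z\right]
\end{equation}
of $BM$ then has finite entropy for every $s$, by subadditivity.
We will bound the growth of this entropy in terms of the errors $m_u^{(s)}$ made in estimating $Z$ from the memory $BM$.

Let $\hat K_s$ be the Hilbert--Schmidt operator from $L^2(p\,\dd z;\mathcal{H}_M)$ to $\mathcal{H}_B\otimes\mathcal{H}_M$ given by
\begin{equation}
\hat K_sf=\EE\left[|\sqrt s\,\bar Z\rangle\otimes\hat\rho_Z^{1/2}f(Z)\right]\;.
\end{equation}
Since $\hat\sigma_s=\hat K_s\hat K_s^\dag$, the state $\hat\Gamma_s=\hat K_s^\dag\hat K_s$ has the same nonzero spectrum as $\hat\sigma_s$.
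Its integral kernel is $e^{s(z\cdot\bar w-|z|^2/2-|w|^2/2)}\hat\rho_z^{1/2}\hat\rho_w^{1/2}$.
Therefore, in trace norm,
\begin{equation}\label{eq:lindblad}
\frac{\dd}{\dd s}\hat\Gamma_s=\sum_{i=1}^n\left(\hat L_i\hat\Gamma_s\hat L_i^\dag-\frac12\left\{\hat L_i^\dag\hat L_i,\hat\Gamma_s\right\}\right)\;,
\end{equation}
where the multiplication $\hat L_i$ by $z_i$ is bounded and normal.
Fix $s$, let $\{f_k\}$ be a complete eigenbasis of $\hat\Gamma_s$ with eigenvalues $p_k\ge0$, and put $c_{kl}=\sum_i|\langle f_k|\hat L_i|f_l\rangle|^2$.
Normality gives
\begin{equation}\label{eq:normal}
\sum_{k,l}c_{kl}\,p_k=\sum_{k,l}c_{kl}\,p_l=\EE|Z|^2\;.
\end{equation}
For the memory $BM$, the operators in \eqref{eq:explicit} are $\hat T_i=\hat K_s\hat L_i\hat K_s^\dag$.
From the singular value decomposition of $\hat K_s$, they satisfy $\sum_i|(\hat T_i)_{kl}|^2=c_{kl}\,p_k\,p_l$.
Using \eqref{eq:normal},
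\begin{equation}
n\,m_u^{(s)}=\sum_{k,l}c_{kl}\left(u\,p_k+(1-u)\,p_l-\frac{p_k\,p_l}{(1-u)p_k+u\,p_l}\right)=\sum_{k,l}c_{kl}\,\frac{u(1-u)(p_k-p_l)^2}{(1-u)p_k+u\,p_l}\;,
\end{equation}
and integrating term by term,
\begin{equation}\label{eq:production}
n\int_0^1m_u^{(s)}\,\frac{\dd u}u=\sum_{k,l}c_{kl}\left(p_l\ln\frac{p_l}{p_k}+p_k-p_l\right)\;.
\end{equation}

For $\epsilon>0$, let $S_\epsilon(\hat\Gamma)=\tr[\epsilon\ln\epsilon-(\hat\Gamma+\epsilon)\ln(\hat\Gamma+\epsilon)]$.
By monotone convergence, $S_\epsilon\to S$ for $\epsilon\to0$.
The function under the trace is analytic near $[0,1]$ and vanishes at $0$, so $S_\epsilon(\hat\Gamma_s)$ is continuously differentiable in $s$.
From \eqref{eq:lindblad} and \eqref{eq:normal},
\begin{equation}
\frac{\dd}{\dd s}S_\epsilon(\hat\Gamma_s)=\sum_{k,l}c_{kl}\left(p_l\ln\frac{p_l+\epsilon}{p_k+\epsilon}+p_k\right)-\EE|Z|^2\;,
\end{equation}
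and each term of the sum is nonnegative.
We integrate over $[s_1,s_2]$ and let $\epsilon\to0$.
Fatou's lemma and \eqref{eq:production} give
\begin{equation}\label{eq:growth}
S(\hat\sigma_{s_2})-S(\hat\sigma_{s_1})\ge n\int_{s_1}^{s_2}\int_0^1m_u^{(s)}\,\frac{\dd u}u\,\dd s\;.
\end{equation}

Put $d=S(M|Z)/n$, and define $q(s)$ by $g(q(s))=I(Z:BM)/n=S(\hat\sigma_s)/n-d$.
From \eqref{eq:growth} and Theorem \ref{thm:error} applied to the memory $BM$,
\begin{equation}
g(q(s_2))-g(q(s_1))\ge\frac1J\int_{s_1}^{s_2}g'(q(s))\,\dd s\;.
\end{equation}
Hence $q$ is strictly increasing and $q'\ge1/J$ almost everywhere, so $q(s)\ge q(0)+s/J$.
With the function $\varphi_d$ of Lemma \ref{lem:shift}, \eqref{eq:shift2} gives
\begin{equation}
N(BM)=\varphi_d(q(s))\ge\varphi_d(q(0))+\frac{e^d\,s}J=N(M)+s\,e^{S(ZM)/n-1}\;.
\end{equation}

For a generic $Z$, apply this bound conditioned on the event $|Z|\le L$, whose probability $\pi_L$ tends to $1$ for $L\to\infty$.
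By concavity and positivity of the entropy, the entropy of $BM$ in the conditioned state is at most $S(BM)/\pi_L$.
By lower semicontinuity, that of $M$ has lower limit at least $S(M)$.
Since $p$ is bounded, that of $ZM$ tends to $S(ZM)$ by monotone convergence.
The claim follows.
\end{proof}
\end{thm}

\begin{thm}[CMOE with memory: quantum-limited channels]\label{thm:amp}
Let $\kappa\ge1$, and let $B$ and $C$ be the outputs of $\mathcal{A}_\kappa^{\otimes n}$ and $\tilde{\mathcal{A}}_\kappa^{\otimes n}$ applied to $A$.
For any quantum system $M$ and any state $\hat\rho_{AM}$,
\begin{subequations}
\begin{align}
N(BM)&\ge\kappa\,N(AM)+(\kappa-1)\left(N(M)+1\right)\;,\label{eq:amp}\\
N(CM)&\ge(\kappa-1)\left(N(AM)+1\right)+\kappa\,N(M)\;.\label{eq:contra}
\end{align}
\end{subequations}
For any finite values of $S(AM)$ and $S(M)$, $n$ copies of the marginal on $AM$ of a state \eqref{eq:opt} saturate both inequalities for every $\kappa$.
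\begin{proof}
Theorem \ref{thm:prep} with $s=\kappa-1$ and Corollary \ref{cor:wehrl} give
\begin{equation}
N(CM)\ge N(M)+(\kappa-1)\,e^{S(ZM)/n-1}\ge N(M)+(\kappa-1)\left(N(AM)+N(M)+1\right)\;,
\end{equation}
which is \eqref{eq:contra}.
Let $R$ purify $AM$.
By complementarity we can take the state of $BCRM$ to be pure, so
\begin{equation}
S(BM)=S(CR)\;,\qquad S(AM)=S(R)\;,\qquad S(M)=S(AR)\;.
\end{equation}
Then \eqref{eq:amp} is \eqref{eq:contra} for the state $\hat\rho_{AR}$.

In the state \eqref{eq:opt}, conditioned on $Z$, both $C$ and $M$ are in coherent states with amplitudes proportional to $\bar Z$, by \eqref{eq:amplitudes}.
A beamsplitter then maps the state of $CM$ to the product of the vacuum and a thermal state with mean photon number $E_M+(\kappa-1)(E_A+1)$.
This gives equality in \eqref{eq:contra}, and exchanging $R$ and $M$ gives equality in \eqref{eq:amp}.
\end{proof}
\end{thm}

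\begin{rem}
From Lemma \ref{lem:shift}, $N(X)+\frac12-e^{S(X)/n-1}$ is positive and decreases to zero as $S(X)$ grows.
Hence, for finite entropies and $\kappa>1$, \eqref{eq:wehrlone} and \eqref{eq:amp} imply the two bounds \eqref{eq:known} with strict inequality.
They reduce to those bounds for $S(M)\to\infty$ at fixed $S(A|M)$.
\end{rem}

To reach the remaining channels we use the following special case of the entropy photon-number inequality.
\begin{thm}[CMOE for pure loss \cite{epni}]\label{thm:loss}
For any $0\le\lambda\le1$ and any $n$-mode state $\hat\rho$ with finite energy,
\begin{equation}\label{eq:loss}
S\left(\mathcal{E}_\lambda^{\otimes n}(\hat\rho)\right)\ge n\,f\left(S(\hat\rho)/n\right)\;,\qquad f(s):=g\left(\lambda\,g^{-1}(s)\right)\;.
\end{equation}
\end{thm}

\begin{lem}[pure loss with memory]\label{lem:loss}
Let $B$ be the output of $\mathcal{E}_\lambda^{\otimes n}$ applied to $A$.
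For any state $\hat\rho_{AM}$, we have $N(BM)\ge\lambda\,N(AM)$.
\begin{proof}
We can assume $\lambda>0$.
We first extend \eqref{eq:loss} to any $\hat\rho$.
Let $\hat\sigma=\mathcal{E}_\lambda^{\otimes n}(\hat\rho)$, and assume $S(\hat\sigma)<\infty$.
The beamsplitter isometry $\hat U:A\to BC$ that implements the channel preserves the photon number, so $\hat U\hat F_\theta=(\hat F_\theta\otimes\hat F_\theta)\hat U$ and
\begin{equation}
\mathcal{E}_\lambda^{\otimes n}\left(\hat F_\theta\,\hat\rho\,\hat F_\theta\right)\le\hat F_\theta\,\hat\sigma\,\hat F_\theta\;.
\end{equation}
The ordered eigenvalues of the left-hand side are then bounded by those of $\hat\sigma$, and tend to them for $\theta\to1$.
By dominated convergence, the output entropy of the normalized filtered state tends to $S(\hat\sigma)$.
The lower semicontinuity of the input entropy gives \eqref{eq:loss} for $\hat\rho$.

Now let $R$ purify $AM$, and write $\hat\rho_{AR}$ as a countable mixture of pure states with label $X$.
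We have $S(CR|X)=S(B|X)$ and $S(R|X)=S(A|X)$.
The function $f$ is increasing and convex by Lemma 15 of Ref.~\onlinecite{source}, and since $0\le f(s)\le s$ its slope is at most $1$.
The data-processing inequality, \eqref{eq:loss} and Jensen's inequality give
\begin{align}
S(BM)=S(CR)&=I(X:CR)+S(B|X)\nonumber\\
&\ge I(X:R)+n\,f\left(S(R|X)/n\right)\ge n\,f\left(S(R)/n\right)\;.
\end{align}
The claim follows from $S(R)=S(AM)$.
\end{proof}
\end{lem}

\begin{thm}[CMOE with memory: general channels]\label{thm:all}
Let $B$ and $C$ be the outputs of $\Phi_{\eta,\nu}^{\otimes n}$ and $\tilde\Phi_{\eta,\nu}^{\otimes n}$ applied to $A$, each in its range of parameters.
For any quantum system $M$ and any state $\hat\rho_{AM}$,
\begin{subequations}\label{eq:all}
\begin{align}
N(BM)&\ge\eta\,N(AM)+\nu+\nu\,N(M)\;,\\
N(CM)&\ge\eta\,N(AM)+\nu+(\nu+1)\,N(M)\;.
\end{align}
\end{subequations}
If $S(M)=0$, thermal input states give equality.
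\begin{proof}
Decompose the channel as in \eqref{eq:decomp}, and apply Lemma \ref{lem:loss} to the attenuator and Theorem \ref{thm:amp} to the other factor.
Neither factor changes $N(M)$.
The last claim holds because both channels send $\hat\omega_E$ to $\hat\omega_{\eta E+\nu}$.
\end{proof}
\end{thm}
Theorem 11 of Ref.~\onlinecite{source} is the case of \eqref{eq:all} where $M$ is trivial and the input is diagonal in a product basis.

\section{Conclusions}\label{sec:concl}
Theorem \ref{thm:wehrl} gives the exact trade-off between the Wehrl entropy and the information that two quantum memories hold on the heterodyne outcome.
Corollary \ref{cor:wehrl} and Theorem \ref{thm:amp} give the exact minimum output entropy of the heterodyne measurement and of the quantum-limited amplifier and phase-contravariant channel, for any number of modes and any finite values of $S(AM)$ and $S(M)$.
They fill the whole range between the memoryless theorems and the conditional inequalities \eqref{eq:known}, with a single family of Gaussian optimizers.

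For attenuators and for channels with excess noise, we do not claim that Theorem \ref{thm:all} is optimal when $S(M)>0$.
In particular, for pure loss it contains no term in $N(M)$.
The sharp multimode bounds for these channels, and the classification of all the optimizers, are left for future work.

\appendix
\section{}\label{app:lem}
\begin{lem}\label{lem:spread}
Let $x:(0,1)\to[0,\infty)$ be nondecreasing, with $\int_0^1\ln(1+x(u)/u)\,\dd u=g(\xi)$ for some $0\le\xi<\infty$.
Let $\chi$ be convex, differentiable and bounded from below on an open interval containing all the values of $\ln(u+x(u))$ and $\ln(u+\xi)$.
Then,
\begin{equation}
\int_0^1\chi\left(\ln(u+x(u))\right)\dd u\ge\int_0^1\chi\left(\ln(u+\xi)\right)\dd u\;.
\end{equation}
\begin{proof}
From \eqref{eq:g}, the function $\delta(u)=\ln\frac{u+x(u)}{u+\xi}$ has zero integral.
It has the sign of $x(u)-\xi$.
If it vanishes almost everywhere, the claim is trivial.
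Otherwise there is $0<u_0<1$ such that $\delta\le0$ before $u_0$ and $\delta\ge0$ after $u_0$.
Since $\chi'$ is nondecreasing,
\begin{equation}
\chi(\ln(u+x(u)))-\chi(\ln(u+\xi))\ge\chi'(\ln(u+\xi))\,\delta(u)\ge\chi'(\ln(u_0+\xi))\,\delta(u)\;,
\end{equation}
and the last term has zero integral.
\end{proof}
\end{lem}

\begin{lem}\label{lem:shift}
On $[0,\infty)$, the function $g(x)-\ln(x+\frac12)$ increases to $1$, and the function $x+\frac12-e^{g(x)-1}$ is positive and decreases to $0$.
Moreover, for any $d,x,y\ge0$, the function $\varphi_d(x):=g^{-1}(g(x)+d)$ satisfies
\begin{align}
\varphi_d(x)+\tfrac12&\le e^d\left(x+\tfrac12\right)\;,\label{eq:shift1}\\
\varphi_d(x+y)&\ge\varphi_d(x)+e^d\,y\;.\label{eq:shift2}
\end{align}
\begin{proof}
For $x>0$, $\ell(x):=1/g'(x)$ is the logarithmic mean of $x$ and $x+1$.
Hence
\begin{equation}
\sqrt{x(x+1)}<\ell(x)<x+\tfrac12\;,\qquad\ell'(x)=\frac{\ell(x)^2}{x(x+1)}>1\;.
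\end{equation}
It follows that $g(x)-\ln(x+\frac12)$ and $\ln\ell(x)-g(x)$ are strictly increasing.
The first property gives \eqref{eq:shift1}.
The second gives $\varphi_d'(x)=\ell(\varphi_d(x))/\ell(x)\ge e^d$, and \eqref{eq:shift2} follows.

For $x\to\infty$ we have $g(x)=1+\ln(x+\frac12)+O(x^{-2})$, so the two increasing functions tend to $1$ and $-1$, respectively.
Therefore $\ell(x)<e^{g(x)-1}<x+\frac12$.
The function $x+\frac12-e^{g(x)-1}$ is then positive, has derivative $1-e^{g(x)-1}/\ell(x)<0$, and tends to $0$.
\end{proof}
\end{lem}

\end{document}
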